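# Estimation and Inference of Extremal Quantile Treatment Effects at Polynomial Rates without Second-Order Regular Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theorems for extremal quantile treatment effects rest on a second-order condition, and they give a polynomial rate only if the second-order parameter is negative. This excludes normal, lognormal, gamma and Weibull outcomes, and Pareto outcomes whose index varies continuously with a covariate. We assume instead that the logarithm of the $(1-e^{-s})$-quantile is, up to an exponentially small error, analytic in $s$ on a sector. Every heavy-tailed law with a negative second-order parameter has this property. For tail probabilities $n^{-a}$ with $a\ge1$, we construct an estimator that has a centred normal limit and converges at a polynomial rate. We identify the exponent through an obstacle problem, prove that it is minimax optimal, and give confidence intervals with asymptotically exact coverage. At the level $1-1/n$, one estimator has relative error $O_P(n^{-0.105})$ in all the examples that we treat.

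## 1 Introduction

The effect of an intervention on floods, losses or wages often matters most at quantiles that lie beyond the largest observation. Estimating it requires both an adjustment for confounding and an extrapolation.

Let $D\in\{0,1\}$ be a treatment, $X$ a vector of covariates, and $Y(0),Y(1)$ the potential outcomes, with distribution functions $F_j$ and quantile functions $q_j$. We observe $n$ independent copies of $(Y,D,X)$, where $Y=Y(D)$. The target is the quantile treatment effect (QTE)
$$\delta(1-p_n)=q_1(1-p_n)-q_0(1-p_n),\qquad p_n\to0 .$$
Errors are measured relative to $\bar q_n=\max_j q_j(1-p_n)$.

Firpo (2007) estimated QTEs at fixed levels by inverse propensity score weighting, and Zhang (2018) studied that estimator when $np_n\to\infty$ or $np_n\to d>0$. Deuber, Li, Engelke and Maathuis (2024) were the first to reach $np_n\to0$. They extrapolate from the level $1-k/n$ with a causal Hill estimator. Their main result, Theorem 3, gives a normal limit, in general with a bias, at the relative rate $k^{-1/2}\log\{k/(np_n)\}$. It assumes heavy tails that are second-order regularly varying with parameters $\rho_j$. With $\rho=\max_j\rho_j$, the best rate that it allows is
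$$n^{-|\rho|/(2|\rho|+1)+o(1)}. \tag{1}$$

For $\rho=0$ the exponent in (1) vanishes. Their theorem is stated for $\rho_j\le 0$, but the proof of their Lemma 2 divides by $\rho_j$, so this case is not covered by the argument. It does occur in their simulations: in their model $\mathrm H_3$, the conditions of the theorem force $k=O(\log^2n)$.

Later work has the same restriction. Carl, Padoan and Rizzelli (2026) treat all max-domains of attraction and assume $\rho_j<0$ for the QTE. Miao, Chen, Wang and Li (2026) admit $\rho_j=0$ only for a negative extreme value index. Neither result covers normal or lognormal outcomes. In other directions, Yu et al. (2026) give a location-invariant estimator for heavy tails, and Li and Castro-Camilo (2026) develop an estimating equation theory at fixed levels.

We replace second-order regular variation by a condition of analyticity (Definition 2). Our estimator combines weighted quantiles at a growing number of intermediate levels. For $p_n=n^{-a+o(1)}$ with $a\geq1$, we prove the following.

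- The estimator has a centred normal limit at the relative rate $n^{-\theta+o(1)}$, where $\theta>0$ solves an obstacle problem (Theorem 1).
- No estimator has a larger exponent on our class, even in a randomized experiment (Theorem 2).
- A simple confidence interval has asymptotically exact coverage, uniformly over the class (Theorem 3).

For normal, lognormal, gamma, Weibull and log-gamma outcomes, and for model $\mathrm H_3$, we attain every exponent below
$$\theta_*(a)=\frac1\pi\arcsin\frac{2}{\pi a}-\frac12\Big(a-\sqrt{a^2-4/\pi^2}\Big),\qquad \theta_*(1)=0.1052\ldots \tag{2}$$
For heavy tails with $\rho<0$, we attain every exponent below that of (1). We need no outcome density, no limit for the ratio $q_1/q_0$, and no convergence of covariances. In return, $p_n$ must be of polynomial order, and the propensity score must be estimated at a polynomial rate.

For a single sample, tails with $\rho=0$ have been handled by Weibull-type models (Diebolt et al., 2008) and by the log-generalized Weibull limit of de Valk (2016), who also extrapolates on the scale $\log(1/p)$ to levels $n^{-a}$. These methods fit a fixed number of parameters, and for the normal law their approximation error decays only logarithmically.

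Our tools come from the stable continuation of analytic functions, where fractional powers of the noise level are a known phenomenon (Demanet and Townsend, 2019; Batenkov, Demanet and Mhaskar, 2019). Interpolation by Blaschke products is classical in optimal recovery (Osipenko, 2000). Our levels are a version of weighted Fekete points (Saff and Totik, 1997), and Tanaka and Sugihara (2019) choose interpolation nodes by a closely related energy. The pairing of linear estimators with two-point lower bounds follows Donoho (1994), and Polyanskiy, Suresh and Wu (2017) combine it with complex analysis in a different statistical problem.

Section 2 introduces the tail condition and the intermediate quantile estimator. Section 3 contains the estimator and the main results, Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the Supplementary Material.

## 2 Preliminaries

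### 2.1 Extreme Value Theory

For a distribution function $F$ with quantile function $q$, write
$$U(t)=q(1-1/t),\qquad \ell(s)=\log q(1-e^{-s}).$$

**Definition 1** (de Haan and Ferreira, 2006). The function $U$ is *second-order regularly varying* with parameters $\gamma>0$ and $\rho\le0$ if, for some function $A$ of constant sign that tends to zero,
$$\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}=x^\gamma\int_1^x y^{\rho-1}dy,\qquad x>0 .$$

In this case $|A(t)|=t^{\rho+o(1)}$. The bound (1) follows from the requirement that $\sqrt kA(n/k)$ stay bounded. Extrapolation with the Hill estimator approximates $\ell$ by a linear function. We allow an analytic one.

**Definition 2.** Let $\alpha,\beta>0$ and $C_0\ge2$. A continuous $F$ has an *analytic tail*, written $F\in\mathcal A(\alpha,\beta,C_0)$, if there is a function $f$ with the following properties.

i) $f$ is holomorphic on $\{|s|>C_0,\ |\arg s|<\alpha\}$, and $|f(s)|\le C_0|s|$ there.

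ii) For real $s>C_0$, the value $f(s)$ is real, $f'(s)\ge s^{-C_0}$, and $|\ell(s)-f(s)|\le C_0e^{-\beta s}$.

For $\alpha>\pi$ the sector lies on the Riemann surface of the logarithm; that is, $t\mapsto f(e^t)$ is holomorphic for $\operatorname{Re}t>\log C_0$, $|\operatorname{Im}t|<\alpha$.

**Lemma 1.** *Suppose that $F$ is continuous and satisfies Definition 1 with $\rho<0$. Then, for all $\alpha>0$ and $0<\beta<|\rho|$, there is a $C_0$ with $F\in\mathcal A(\alpha,\beta,C_0)$.*

The converse fails. For instance, $\ell(s)=s(2+\sin\log s)$ gives an analytic tail that belongs to no max-domain of attraction, since $\ell(s)/s$ has no limit.

### 2.2 Estimation of Intermediate Quantiles

Let $\Pi(x)=P(D=1\mid X=x)$ be the propensity score.

**Assumption 1.** $(Y(0),Y(1))$ is independent of $D$ given $X$, and $c_0\le\Pi(X)\le1-c_0$ for some $c_0>0$.

Put $W_{1,l}=D_l/\Pi(X_l)$ and $W_{0,l}=(1-D_l)/\{1-\Pi(X_l)\}$. Define $\hat W_{j,l}$ in the same way from an estimate $\hat\Pi$. The estimator of Firpo (2007) is
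$$\hat q_j(1-\tau)=\inf\Big\{y:\ \sum_l\hat W_{j,l}1\{Y_l>y\}\le\tau\sum_l\hat W_{j,l}\Big\}. \tag{3}$$

**Assumption 2.** $\max_{l\le n}|\hat\Pi(X_l)-\Pi(X_l)|=O_P(n^{-\beta/(2\beta+1)})$.

Carl et al. (2026) use a condition of the same type. It holds for every $\beta$ if $\Pi$ is known or follows a logistic model with bounded covariates. Under the smoothness assumed by Deuber et al. (2024), namely $4\dim X$ derivatives, local polynomials on a regular support have uniform error $O_P((\log n/n)^{4/9})$ (Stone, 1982). This allows every $\beta<4$.

## 3 Extremal Quantile Treatment Effect Estimation for Analytic Tails

From now on we write $L=\log n$ and $s_*=\log(1/p_n)$.

**Assumption 3.** $F_0,F_1\in\mathcal A(\alpha,\beta,C_0)$, and $s_*/L\to a\in[1,\infty)$.

The law of the data may change with $n$, provided that $\alpha,\beta,c_0,C_0$ stay fixed. Our results are therefore uniform over every such class on which Assumption 2 holds uniformly.

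### 3.1 Extremal QTE Estimator

As an estimate of $f_j(s)$, the statistic $\log\hat q_j(1-e^{-s})$ has a systematic error of order $e^{-\beta s}$ and a random error of order at most $(e^s/n)^{1/2}$. At $s=\sigma L$, the larger of the two is $n^{-g(\sigma)}$, where
$$g(\sigma)=\min\{\beta\sigma,\ (1-\sigma)/2\}.$$
Set $v=\sqrt L$ and $\kappa=\pi/(2\alpha)$. For $s>v$, define
$$\eta(s)=\max\big\{e^{-\beta(s-2v)},\ n^{-1/2}e^{(s-2v)/2}\big\}=n^{-g((s-2v)/L)},\qquad \varphi(s)=\sinh\{\kappa\log(s/v)\}.$$
The function $\eta$ is the error profile shifted by $2v$. The shift is a form of undersmoothing. The function $\varphi$ maps $\{|s|>v,\ |\arg s|<\alpha\}$ conformally onto the right half-plane.

Let $b(z,z')=(z-z')/(z+z')$. We choose the number $m\ge0$ and the nodes $v<s_1<\dots<s_m$ jointly to maximize
$$\prod_{i=1}^m\frac1{\eta(s_i)}\prod_{i<l}b(z_l,z_i),\qquad z_i=\varphi(s_i). \tag{4}$$
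A maximizer exists by Lemma A.1. It depends on neither the data nor $p_n$. With $z_*=\varphi(s_*)$, define the weights
$$w_i=\frac{s_*}{s_i}\,\frac{4z_iz_*}{(z_i+z_*)^2}\prod_{l\ne i}\frac{b(z_*,z_l)}{b(z_i,z_l)}. \tag{5}$$
Our estimators are
$$\hat Q_j=\prod_{i=1}^m\hat q_j(1-e^{-s_i})^{w_i},\qquad \hat\delta=\hat Q_1-\hat Q_0 . \tag{6}$$
We set $\hat Q_j=0$ if one of the estimated quantiles is not positive. The probability of this event tends to zero.

The tuning parameters $\alpha$ and $\beta$ take the place of $k$. Smaller values weaken the assumptions and slow the rate.

### 3.2 Asymptotic Properties

We first determine the size of the weights and the approximation error. We then linearize the intermediate quantiles and derive the limit law. We write $x\lesssim y$ if $x\le L^Cy$ for large $n$. Here and below, $c$ and $C$ are positive constants that depend only on $\alpha,\beta,a,c_0,C_0$ and may change from line to line.

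#### 3.2.1 Asymptotic Properties of the Weights

Let $\mathcal U$ be the set of continuous, nonnegative, superharmonic functions $u$ on the strip $S_\alpha=\{|\operatorname{Im}t|<\alpha\}$ such that $u(t)\ge g(e^t)$ for all real $t$. Define
$$\theta=\theta(\alpha,\beta,a)=\inf_{u\in\mathcal U}u(\log a).$$

**Lemma 2.** *The exponent $\theta$ is nondecreasing in $\alpha$ and $\beta$. Moreover:*

*i) $0<\theta\le\beta/(2\beta+1)$, and $\theta\to\beta/(2\beta+1)$ as $\alpha\to\infty$;*

*ii) $\theta\to0$ as $\alpha\to0$;*

*iii) $\sup_{\alpha<\pi/2,\,\beta>0}\theta(\alpha,\beta,a)=\sup_{\beta>0}\theta(\pi/2,\beta,a)=\theta_*(a)$, with $\theta_*$ as in (2).*

The next lemma links $\theta$ to the estimator through $R_n=\prod_ib(z_*,z_i)$.

**Lemma 3.** *Suppose that $s_*/L\to a\in[1,\infty)$. Then $R_n=n^{-\theta+o(1)}$, and*
$$|w_i|\lesssim R_n/\eta(s_i)\quad(1\le i\le m),\qquad |w_m|\,e^{s_m/2}\gtrsim\sqrt n\,e^vR_n .$$
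*For large $n$, every $f$ as in Definition 2 satisfies $|f(s_*)-\sum_iw_if(s_i)|\le C_0s_*R_n$.*

#### 3.2.2 Asymptotic Properties of the Extremal QTE Estimator

For use in Section 3.3, we state the linearization for subsamples.

**Lemma 4.** *Suppose that Assumptions 1–3 hold. Compute (3) on a deterministic set of $N$ indices, where $n/N$ is bounded. With the sum taken over the same indices, put*
$$\xi_{j,i}=\frac{e^{s_i}}{N}\sum_lW_{j,l}1\{Y_l>q_j(1-e^{-s_i})\}-1 .$$
*Then*
$$\max_{i\le m}\frac{|\log\hat q_j(1-e^{-s_i})-f_j(s_i)-f_j'(s_i)\xi_{j,i}|}{\eta(s_i)}=O_P(1).$$

The influence function of $\hat\delta/\bar q_n$ is therefore $\psi_l-E\psi_l$, where $\psi_l=W_{1,l}\Psi_1(Y_l)-W_{0,l}\Psi_0(Y_l)$ and
$$\Psi_j(y)=\frac{q_j(1-p_n)}{\bar q_n}\sum_{i=1}^mw_if_j'(s_i)e^{s_i}1\{y>q_j(1-e^{-s_i})\}.$$
Let $\sigma_n^2=\operatorname{Var}(\psi_1)/n$. Our main result is the following.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Then*
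$$\frac{\hat\delta-\delta(1-p_n)}{\bar q_n\,\sigma_n}\xrightarrow{\ D\ }\mathcal N(0,1),\qquad \sigma_n=n^{-\theta(\alpha,\beta,a)+o(1)} .$$

The exponent cannot be increased.

**Theorem 2.** *Suppose that $s_*/L\to a\in[1,\infty)$. Let $\mathcal P$ be the set of laws that satisfy Assumption 1 with $\Pi\equiv1/2$ and have $F_0,F_1\in\mathcal A(\alpha,\beta,C_0)$. Then, for every $\varepsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\delta}\ \sup_{P\in\mathcal P}P\big(|\tilde\delta-\delta(1-p_n)|>n^{-\theta-\varepsilon}\,\bar q_n\big)\ge\frac12 ,$$
*where the infimum runs over all estimators.*

**Remark 1.** Take heavy tails with $\rho<0$, and let Assumption 2 hold for all $\beta<|\rho|$. By Lemma 1 and Lemma 2 i), choosing $\alpha$ large and $\beta$ close to $|\rho|$ brings the exponent in Theorem 1 arbitrarily close to that of (1). At the other end, Theorem 2 and Lemma 2 ii) show that no fixed polynomial rate survives when the sector shrinks to the real axis.

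### 3.3 Variance Estimation and Confidence Intervals

The variance $\sigma_n^2$ involves the derivatives $f_j'$. We avoid estimating them by using the group $t$-statistic (e.g., Ibragimov and Müller, 2010). Fix $K\ge2$ and form $K$ disjoint blocks of $\lfloor n/K\rfloor$ observations. Compute (6) on each block, keeping the nodes, the weights and $\hat\Pi$ of the full sample. Let $\hat S^2$ be the sample variance of these $K$ estimates.

**Theorem 3.** *Suppose that Assumptions 1–3 hold. Then $\sqrt K\{\hat\delta-\delta(1-p_n)\}/\hat S$ converges in distribution to Student's $t_{K-1}$. Hence the interval*
$$\big[\hat\delta\pm t_{K-1,\,1-\epsilon/2}\,\hat S/\sqrt K\big]$$
*has coverage tending to $1-\epsilon$. Its length is $O_P(\bar q_n\sigma_n)$.*

No counterpart of Assumption 6 of Deuber et al. (2024), which limits how well $X$ predicts exceedances, is required.

## 4 Examples

Definition 2 can be checked from the survival function.

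**Lemma 5.** *Let $Z$ be a random variable and $\Lambda(z)=-\log P(Z>z)$. Suppose that, for every $\alpha'<\pi/2$, the function $\Lambda$ extends holomorphically to some set $\{|z|>z_0,\ |\arg z|<\alpha'\}$, on which $\Lambda(z)/z$ tends uniformly to a positive constant as $|z|\to\infty$. Let $F$ be continuous, with the upper tail of either*
$$\exp(\mu+\sigma Z^\nu),\quad 0<\nu\le1,\qquad\text{or}\qquad \mu+\sigma Z^\nu,\quad\nu>0,$$
*where $\mu\in\mathbb R$ and $\sigma>0$. Then, for all $\alpha<\pi/2$ and $\beta>0$, there is a $C_0$ with $F\in\mathcal A(\alpha,\beta,C_0)$.*

**Example 1** (covariate-dependent Pareto index). In model $\mathrm H_3$ of Deuber et al. (2024), $X$ is uniform on $[0,1]$. Given $X$, the outcome $Y(j)$ is Pareto with shape $1.75+r_jX$, where $r_1=1$ and $r_0=5$. Up to scale, $Y(j)=e^Z$ with
$$\Lambda(z)=1.75z+\log(r_jz)-\log(1-e^{-r_jz}),$$
so Lemma 5 applies. Here $\gamma=4/7$ and $\ell'(s)-\gamma\sim-\gamma/s$. Thus $\rho=0$ and $A(t)\sim-\gamma/\log t$, which gives the restriction $k=O(\log^2n)$ mentioned in Section 1.

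**Example 2** (gamma, Weibull and log-gamma). If $Z$ is standard gamma with shape $d$, then $P(Z>z)\sim z^{d-1}e^{-z}/\Gamma(d)$ uniformly in $|\arg z|\le\pi/2$. Lemma 5 covers $\mu+\sigma Z^\nu$ and $\exp(\mu+\sigma Z)$.

**Example 3** (normal and lognormal regression). Let $V=\mu(X)+\varepsilon$, with $\varepsilon$ standard normal and independent of $X$. Suppose that $\mu(X)$ is bounded, with upper endpoint $\bar\mu$, and that $T=\bar\mu-\mu(X)$ has a density asymptotic to a positive multiple of $u^{d-1}$ as $u\downarrow0$. The complex expansion of Mills' ratio and Watson's lemma give
$$P(V>\bar\mu+y)=y^{-1}e^{-y^2/2}\,E\big[e^{-yT-T^2/2}\{(2\pi)^{-1/2}+o(1)\}\big]\sim c'y^{-d-1}e^{-y^2/2}$$
for some $c'>0$, uniformly in $|\arg y|\le\pi/3$. For constant $\mu$ the same holds with $d=0$. Lemma 5, with $Z=\max(V,0)^2$ and $\nu=1/2$, covers $\sigma V$ and $e^{\sigma V}$.

**Example 4** (Student). With $d$ degrees of freedom, $1-F(y)=y^{-d}G(y^{-2})$, where $G$ is holomorphic near zero and $G(0)>0$. Lemma 5 applies with $Z=\log\max(Y,1)$. Here $\rho=-2/d$, so the exponent in (1) is $2/(d+4)$. For $d\ge16$ this is smaller than $\theta_*(1)$.

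Theorems 1 and 3 and Lemmas 2 and 5 give the following.

**Corollary 1.** *Let $p_n=n^{-a+o(1)}$ with $a\ge1$, and let $\theta'<\theta_*(a)$. There is one choice of $(\alpha,\beta)$ with the following property. If Assumptions 1 and 2 hold and each potential outcome follows any of Examples 1–4, then the conclusions of Theorems 1 and 3 hold with $\sigma_n=o(n^{-\theta'})$.*

## 5 Discussion

Polynomial rates and exact asymptotic inference for extremal QTEs do not require a negative second-order parameter, or even a max-domain of attraction. Analyticity on a sector suffices, and the opening of the sector enters the optimal exponent.

Our theorem does not contain that of Deuber et al. (2024) in every respect. For $\rho<0$, their result admits levels $p_n$ smaller than any power of $n$, and we lose an arbitrarily small amount in the exponent. Their sieve conditions are not comparable with Assumption 2 for large $\beta$. Definition 2 also excludes bounded outcomes and some irregular tails with $\rho=0$.

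The results are asymptotic. The factors $n^{o(1)}$ may be large at realistic sample sizes, and we have not studied finite-sample performance. A data-driven choice of $\alpha$ and $\beta$ remains open.

## References

Batenkov, D., Demanet, L. and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. *Inverse Problems* 35.

Carl, D. L., Padoan, S. A. and Rizzelli, S. (2026). Tail-based treatment effects under general domains of attraction: an integrated asymptotic framework. arXiv:2612.21045.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

de Valk, C. (2016). Approximation of high quantiles from intermediate quantiles. *Extremes* 19.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* 19.

Deuber, D., Li, J., Engelke, S. and Maathuis, M. H. (2024). Estimation and inference of extremal quantile treatment effects for heavy-tailed distributions. *J. Amer. Statist. Assoc.* 119. arXiv:2110.06627.

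Diebolt, J., Gardes, L., Girard, S. and Guillou, A. (2008). Bias-reduced extreme quantile estimators of Weibull tail-distributions. *J. Statist. Plann. Inference* 138.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

Firpo, S. (2007). Efficient semiparametric estimation of quantile treatment effects. *Econometrica* 75.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* 12.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* 28.

Li, M. and Castro-Camilo, D. (2026). Tail-calibrated estimation of extreme quantile treatment effects. arXiv:2603.23309.

Miao, Z., Chen, L., Wang, L. and Li, D. (2026). Estimation and inference for extremal quantile treatment effects under general tail conditions. arXiv:2612.24733.

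Osipenko, K. Yu. (2000). *Optimal Recovery of Analytic Functions*. Nova Science.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *Conference on Learning Theory*.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Tanaka, K. and Sugihara, M. (2019). Design of accurate formulas for approximating functions in weighted Hardy spaces by discrete energy minimization. *IMA J. Numer. Anal.* 39.

Yu, X., Huang, S., Liu, J., Tang, J., Wang, B., Zhang, Y. and Zhao, T. (2026). A location-invariant estimator of extremal quantile treatment effects for heavy-tailed distributions. arXiv:2609.04018.

Zhang, Y. (2018). Extremal quantile treatment effects. *Ann. Statist.* 46.

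---

# Supplementary Material

Section A studies the nodes, and Section B proves the results of the main text. Throughout, $n$ is large. From potential theory we use the minimum principle, Harnack's inequality, harmonic measure, and the removability of a point for bounded superharmonic functions (Ransford, 1995).

## A Properties of the nodes

In this section $v$ may be any number in $[1,\sqrt L]$, because the proof of Theorem 2 uses $v=1$. Put
$$B(z)=\prod_{i}b(z,z_i),\qquad B_i(z)=\prod_{l\ne i}b(z,z_l),\qquad s^\circ=2v+\frac{L}{2\beta+1}.$$
On the right half-plane, $|B|\le1$ and $|B_i|\le1$. Also $|B|\to1$ at the imaginary axis and at infinity.

The function $\eta$ decreases strictly up to $s^\circ$, where it equals $n^{-\beta/(2\beta+1)}$, and then increases. Its logarithm is Lipschitz. For the variable $x=\log\varphi(s)$ we have $dx/ds=(\kappa/s)\coth\{\kappa\log(s/v)\}$, so that
$$dx/ds\ge\kappa/s\quad(s>v),\qquad dx/ds\le C/s\quad(s\ge2v). \tag{A.1}$$

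**Lemma A.1.** *The maximum of (4) is attained. With $\varrho=L^{-7}$, every maximizer satisfies:*

*i) $|B(\varphi(s))|\le\eta(s)$ for all $s>v$, and $|B_i(z_i)|\ge\eta(s_i)$ for all $i$;*

*ii) $1\le m\le L^2$, $s_1\ge2v$ and $s_m\ge s^\circ$;*

*iii) $|z_l-z_i|\ge L^{-4}z_i$ for $l\ne i$;*

*iv) $|B(z)|\gtrsim\eta(s_i)$ on the circle $|z-z_i|=\varrho z_i$, and $|B_i(\varphi(s))|\lesssim\eta(s)$ for all $s>v$;*

*v) $s_m\le(1-c)L$.*

*Proof.* Deleting a node with $\eta>1$ increases (4), so only nodes in $[2v,2v+L]$ matter. By (A.1), this interval splits into $O(\log L)$ cells on each of which $\varphi$ varies by a factor of at most 3. Two nodes in the same cell contribute a factor of at most $1/2$, while each factor $1/\eta$ is at most $\sqrt n$. For fixed $n$, the number of pairs that share a cell grows quadratically in $m$, so (4) tends to zero as $m\to\infty$. Existence follows by compactness.

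i) Adding a node at $s$ multiplies (4) by $|B(\varphi(s))|/\eta(s)$. Deleting $s_i$ multiplies it by $\eta(s_i)/|B_i(z_i)|$. Neither factor can exceed one.

ii) By i), $|B_i(z_i)|\ge n^{-1/2}$. Each cell thus holds $O(L)$ nodes, and $m\le L^2$. Also $m\ge1$, since $\eta(s^\circ)<1$. If $s_m<s^\circ$, moving $s_m$ to the right would increase (4).

iii) Multiply $z_{i+1},\dots,z_m$ by $e^\varepsilon$ for small $\varepsilon>0$. No factor $b$ in (4) decreases. With $y=\log(z_{i+1}/z_i)$, the term $\log b(z_{i+1},z_i)=\log\tanh(y/2)$ increases at rate $1/\sinh y$. By (A.1), each $\log\eta(s_l)$ changes at rate at most $CL$. Maximality gives $1/\sinh y\le CmL\le CL^3$, which implies the claim.

iv) On the disc $|z-z_i|\le\varrho z_i$, part iii) gives $b(z,z_l)/b(z_i,z_l)=1+O(L^{-3})$ for $l\ne i$. Hence
$$B_i(z)=B_i(z_i)\{1+O(1/L)\}. \tag{A.2}$$
On the boundary circle, and at positive $z$ outside the disc, we have $|b(z,z_i)|\ge\varrho/3$. Together with i) and (A.2), this proves the first claim. It also proves the second claim when $\varphi(s)$ is not in the open disc. If $\varphi(s)$ is in the disc, compare with the point $z_i(1+\varrho)$. The function $B_i$ changes by a bounded factor by (A.2), and so does $\eta$ by (A.1).

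v) Let $J(y)=-\log\tanh(|y|/2)$ and $x_l=\log z_l$, so that $-\log|B(e^x)|=\sum_lJ(x-x_l)$. The function $J$ is integrable and satisfies $J(y)\ge2e^{-|y|}$. Moreover, $J(y)\le Ce^{-|y|}$ for $|y|\ge1$.

Let $I$ be the range of $x$ for $s\in[L/3,L/2]$. By (A.1) and ii), $I$ has length at least $c$ and lies within a bounded distance of $x_m$. Therefore
$$\int_IJ(x-x_l)\,dx\le Ce^{-|x_m-x_l|}\le CJ(x_m-x_l),\qquad l<m .$$
Since $\eta\le n^{-c}$ on $[L/3,L/2]$, part i) yields
$$cL\le-\int_I\log|B(e^x)|\,dx\le C-C\log|B_m(z_m)|\le C-C\log\eta(s_m).$$
As $\log\eta(s_m)=(s_m-2v-L)/2$ and $v=o(L)$, the claim follows. ∎

**Lemma A.2.** *If $s_*/L\to a\in[1,\infty)$, then $B(z_*)=n^{-\theta+o(1)}$.*

*Proof.* Use the variable $t=\log(s/L)$, and let $t_0=\log(v/L)$, which tends to $-\infty$. On the half-strip $\{t\in S_\alpha:\operatorname{Re}t>t_0\}$, define
$$u_n(t)=-L^{-1}\log\big|B\big(\sinh\{\kappa(t-t_0)\}\big)\big| .$$
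This function is positive and superharmonic. It is harmonic away from the points $t_i=\log(s_i/L)$. By Lemma A.1 v), it is harmonic on a fixed disc around $\log a$, and $B(z_*)>0$. Harnack's inequality gives $u_n(\log(s_*/L))=\{1+o(1)\}u_n(\log a)$. It remains to show that $u_n(\log a)\to\theta$.

Let $\varepsilon_n=(2\beta+1)v/L$. By Lemma A.1 i), $u_n(t)\ge g(e^t)-\varepsilon_n$ for real $t>t_0$. The harmonic function $k_n(t)=\operatorname{Re}e^{-\kappa(t-t_0)/2}$ is positive on $S_\alpha$, and it exceeds $1/2$ near the edge $\operatorname{Re}t=t_0$. Thus
$$\min\{1/2,\ u_n+\varepsilon_n+k_n\},$$
extended by $1/2$ to the rest of $S_\alpha$, belongs to $\mathcal U$. Since $k_n(\log a)\to0$, we obtain $\theta\le u_n(\log a)+o(1)$.

Conversely, fix $u\in\mathcal U$ and $\varepsilon>0$. The circle $|z-z_i|=\varrho z_i$ corresponds to a closed curve within $O(\varrho)$ of $t_i$. On this curve, Lemma A.1 iv) gives $u_n\le g(e^{t_i})+o(1)$, uniformly in $i$.

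If $g(e^{t_i})<\varepsilon$, then $u_n\le u+2\varepsilon$ on the curve, because $u\ge0$. Otherwise $t_i$ lies in the compact set $\{t\in\mathbb R:g(e^t)\ge\varepsilon\}$. Then $u\ge g(e^{t_i})-o(1)$ on the curve by uniform continuity, and again $u_n\le u+2\varepsilon$.

At the boundary of the half-strip and at infinity, $u_n\to0$. The minimum principle, applied to $u+2\varepsilon-u_n$ outside the curves, gives $u_n(\log a)\le u(\log a)+2\varepsilon$. Hence $\limsup u_n(\log a)\le\theta$. ∎

## B Proofs

### B.1 Proof of Lemma 1

Let $M(t)=\log U(t)-\gamma\log t$. Definition 1 gives $\{M(tx)-M(t)\}/A(t)\to(x^\rho-1)/\rho$. For $\rho<0$, this implies that $M(\infty)$ is finite and $M(\infty)-M(t)\sim-A(t)/\rho$ (de Haan and Ferreira, 2006, Theorem B.2.2). Since $A(t)=O(t^{-\beta})$, we can take $f(s)=M(\infty)+\gamma s$. ∎

### B.2 Proof of Lemma 2

A function that is admissible for $(\alpha,\beta)$ restricts to one that is admissible for any smaller pair. This gives monotonicity.

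i) The constant $\bar g=\max g=\beta/(2\beta+1)$ belongs to $\mathcal U$. For $0<\varepsilon<\bar g$, let $I$ be the compact interval on which $g(e^t)\ge\bar g-\varepsilon$. Let $\omega_\alpha$ be the harmonic measure of $I$ in $S_\alpha\setminus I$. The minimum principle gives $\theta\ge(\bar g-\varepsilon)\omega_\alpha(\log a)>0$. As $\alpha\to\infty$, the function $\omega_\alpha$ increases to a bounded harmonic function on $\mathbb C\setminus I$ with boundary value one. That function is identically one.

ii) For $0<\varepsilon<1/2$, the function
$$\min\big[1/2,\ \varepsilon+\operatorname{Re}\exp\{-\kappa(t-\log(1-2\varepsilon))/2\}\big]$$
belongs to $\mathcal U$. Its value at $\log a$ tends to $\varepsilon$ as $\alpha\to0$.

iii) Let $\sigma_0=2/\pi$. The map $\zeta=\sqrt{\sigma^2-\sigma_0^2}$ sends the right half-plane, slit along $(0,\sigma_0]$, conformally onto the right half-plane. The two sides of the slit go to the segment $(-i\sigma_0,i\sigma_0)$. Define
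$$u_*(\sigma)=\frac{1-\operatorname{Re}\sigma}{2}+V(\zeta),\qquad V(\zeta)=\operatorname{Re}\Big(\frac\zeta2-\frac1\pi\arctan\frac\zeta{\sigma_0}\Big).$$
The function $u_*$ is bounded, and it is harmonic off the slit. Its boundary values are $(1-\sigma)/2$ on the slit and zero on the imaginary axis, apart from the origin. Hence $u_*\ge0$. For real $\sigma>\sigma_0$, the inequality $\arctan y\le y$ gives $V\ge0$, so $u_*(\sigma)\ge(1-\sigma)/2$.

At $\zeta=iy$ with $0<|y|<\sigma_0$, we have $V=0$ and
$$\frac{\partial V}{\partial\operatorname{Re}\zeta}=\frac12\Big(1-\frac{\sigma_0^2}{\sigma_0^2-y^2}\Big)<0 .$$
Thus $V\le0$ near each point of $(0,\sigma_0)$, on both sides of the slit. So $u_*$ satisfies the super-mean-value inequality at these points. The tip $\sigma_0$ is removable, and $u_*$ is continuous there. Therefore $t\mapsto u_*(e^t)$ belongs to $\mathcal U$ for $\alpha=\pi/2$ and every $\beta$. Direct evaluation gives $u_*(a)=\theta_*(a)$, so $\theta(\pi/2,\beta,a)\le\theta_*(a)$.

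For the reverse bound, let $\tilde\omega_\alpha$ be the harmonic measure of $S_\alpha\setminus(-\infty,\log\sigma_0]$ seen from $\log a$, restricted to the removed half-line. The minimum principle gives
$$\theta(\alpha,\beta,a)\ge\int g(e^t)\,d\tilde\omega_\alpha(t).$$
The dilation with centre $\log\sigma_0$ and factor $\kappa$ maps this domain onto the one for $\alpha=\pi/2$. It tends to the identity as $\alpha\uparrow\pi/2$. By Harnack's inequality and dominated convergence, the integral tends to its value at $\pi/2$. As $\beta\to\infty$, that value increases to $\int\frac12(1-e^t)\,d\tilde\omega_{\pi/2}(t)=u_*(a)$. ∎

### B.3 Proof of Lemma 3

The order of $R_n=B(z_*)$ is given by Lemma A.2. By Lemma A.1 ii) and v) and by (A.1), we have $1+c\le z_*/z_m\le C$. Hence $R_n\le B_i(z_*)\le CR_n$ for all $i$.

Lemma A.1 i) and (5) now give $|w_i|\lesssim R_n/\eta(s_i)$, and Lemma A.1 iv) gives $|w_m|\gtrsim R_n/\eta(s_m)$. Since $s_m\ge s^\circ$, we have $\eta(s_m)=n^{-1/2}e^{s_m/2-v}$. This yields the lower bound.

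For the last claim, let $v>C_0$ and define $\Phi$ on the right half-plane by $\Phi(\varphi(s))=f(s)/s$. Then $\Phi$ is holomorphic and $|\Phi|\le C_0$. The function
$$\frac{\Phi(z)}{B(z)}\,\frac{2z_*}{z^2-z_*^2}$$
is $O(|z|^{-2})$ at infinity. It has at most simple poles at $z_*,z_1,\dots,z_m$. Since $B'(z_i)=B_i(z_i)/(2z_i)$, the sum of its residues is
$$\frac{f(s_*)-\sum_iw_if(s_i)}{s_*R_n}.$$
Integrate along $\operatorname{Re}z=\varepsilon$ and let $\varepsilon\downarrow0$. As $|B|\to1$ uniformly on this line, the modulus of the sum is at most
$$\frac{C_0}{2\pi}\int_{\mathbb R}\frac{2z_*}{y^2+z_*^2}\,dy=C_0 .\qquad∎$$

### B.4 Proof of Lemma 4

We drop the index $j$. Put $Q(s)=q(1-e^{-s})$ and
$$G(s)=\frac1N\sum_lW_l1\{Y_l>Q(s)\},\qquad \hat G(s)=\frac{\sum_l\hat W_l1\{Y_l>Q(s)\}}{\sum_l\hat W_l}.$$
Assumption 1 and the continuity of $F$ give $EG(s)=e^{-s}$. By (3),
$$\hat q(1-e^{-s})\le Q(s')\iff\hat G(s')\le e^{-s}. \tag{B.1}$$
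We have $N^{-1}\sum_lW_l=1+O_P(n^{-1/2})$. By Assumption 2, there is therefore a variable $\Delta_n=O_P(n^{-\beta/(2\beta+1)})$ such that $|\hat G(s)-G(s)|\le\Delta_nG(s)$ for all $s$.

Let $\nu_i=n^{-1/2}e^{s_i/2}+n^{-\beta/(2\beta+1)}$ and $h_i=\nu_i^{2/3}$. Then $\nu_i\le2e^v\eta(s_i)$, and $\nu_i\le n^{-c}$ by Lemma A.1 v). Since $e^v=n^{o(1)}$, it follows that
$$Lh_i^2=L\nu_i^{4/3}\le\eta(s_i). \tag{B.2}$$
Define
$$\Omega_i=\sup_{|y|\le h_i}\big|e^{s_i}\{G(s_i+y)-G(s_i)\}-(e^{-y}-1)\big| .$$

Since $W_l\le1/c_0$, we have $E\xi_i^2\le C\nu_i^2$. The process inside the supremum is centred. Its indicator sets are nested for $y\ge0$, and also for $y\le0$. After symmetrization, and given the data, each half is thus a sequence of partial sums of independent centred variables. Doob's inequality gives $E\Omega_i^2\le Ch_ie^{s_i}/N\le C\nu_i^{8/3}$.

Summing over the $m\le L^2$ nodes and using Markov's inequality, we obtain
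$$\max_i|\xi_i|/\nu_i=O_P(L),\qquad\max_i\Omega_i/h_i^2=O_P(L).$$
Let $r_i=2(\Omega_i+h_i^2+2\Delta_n)$. Then $\max_ir_i/\eta(s_i)=O_P(1)$, by (B.2) and because $\eta\ge n^{-\beta/(2\beta+1)}$.

With probability tending to one, the following hold for all $i$: we have $|\xi_i|+r_i\le h_i$, and $e^{s_i}G(s_i+y)\le2$ for $|y|\le h_i$. On this event,
$$\big|e^{s_i}\hat G(s_i+y)-(1+\xi_i-y)\big|\le r_i/2,\qquad|y|\le h_i .$$
Taking $y=\xi_i\pm r_i$ and using (B.1) yields
$$\ell(s_i+\xi_i-r_i)<\log\hat q(1-e^{-s_i})\le\ell(s_i+\xi_i+r_i).$$
By Cauchy's estimates, $f'$ and $f''$ are bounded on $[2C_0,\infty)$. Also $s_i\ge2v\to\infty$. Both bounds therefore equal
$$f(s_i)+f'(s_i)\xi_i+O(r_i+h_i^2+e^{-\beta s_i}).$$
The remainder is $O_P(\eta(s_i))$, uniformly in $i$. ∎

### B.5 Proof of Theorem 1

By Lemmas 3 and 4, and since $m\le L^2$,
$$\log\hat Q_j-\ell_j(s_*)=\sum_iw_if_j'(s_i)\xi_{j,i}+O_P(L^CR_n).$$
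Here we also used $|\ell_j(s_*)-f_j(s_*)|\le n^{-\beta a+o(1)}=o(R_n)$, which holds because $\theta\le\beta/(2\beta+1)<\beta a$.

We have $(E\xi_{j,i}^2)^{1/2}\le Ce^v\eta(s_i)$. Hence the $L^2$ norm of the sum is $\lesssim e^vR_n$. In particular, $\sigma_n\lesssim e^vR_n$. Since $\theta>0$, the square of the right-hand side is $o_P(R_n)$. Exponentiating and taking the difference of the two arms gives
$$\frac{\hat\delta-\delta(1-p_n)}{\bar q_n}=\frac1n\sum_{l=1}^n(\psi_l-E\psi_l)+O_P(L^CR_n). \tag{B.3}$$

We next bound $\sigma_n$ from below. Choose $j$ with $q_j(1-p_n)=\bar q_n$, and write $y_i=q_j(1-e^{-s_i})$. Note that $m\ge2$, because $R_n\to0$ while $b(z_*,z_i)\ge c$. Since $W_{0,1}W_{1,1}=0$, Assumption 1 gives $E\psi_1^2\ge E\Psi_j(Y(j))^2$.

The function $\Psi_j$ is constant on $(y_{m-1},y_m]$ and on $(y_m,\infty)$. The two values differ by $w_mf_j'(s_m)e^{s_m}$, so one of them has at least half this modulus. By Lemma A.1 iii) and (A.1), $s_m-s_{m-1}\gtrsim1$. Each of the two intervals therefore has probability $\gtrsim e^{-s_m}$. As $f_j'(s_m)\ge L^{-C_0}$, Lemma 3 gives
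$$E\psi_1^2\gtrsim w_m^2e^{s_m}\gtrsim ne^{2v}R_n^2 .$$
On the other hand,
$$|E\psi_1|\le C\sum_i|w_i|\lesssim n^{\beta/(2\beta+1)}R_n,$$
which is smaller than $\sqrt nR_n$ by a power of $n$. Consequently,
$$e^vR_n\lesssim\sigma_n\lesssim e^vR_n .$$
Thus $\sigma_n=n^{-\theta+o(1)}$. Since $e^v=e^{\sqrt L}$ exceeds every power of $L$, the remainder in (B.3) is $o_P(\sigma_n)$.

Finally, Lemma 3 and Lemma A.1 v) give
$$\sup|\psi_1|\lesssim\max_i\frac{R_ne^{s_i}}{\eta(s_i)}\le\sqrt n\,e^vR_ne^{s_m/2}\lesssim n^{1-c}\sigma_n . \tag{B.4}$$
The summands $(\psi_l-E\psi_l)/(n\sigma_n)$ are therefore uniformly $o(1)$, and their variances sum to one. Lindeberg's theorem completes the proof. ∎

### B.6 Proof of Theorem 2

We perturb a Pareto tail beyond a threshold, as in Hall and Welsh (1984), and use the Blaschke product as the perturbation. Apply Section A with $v=1$ and put $H(s)=B(\varphi(s))$. This function is holomorphic and bounded by one on $\{|s|>1,\ |\arg s|<\alpha\}$. By Lemma A.2, $H(s_*)=n^{-\theta+o(1)}$.

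For $z>0$,
$$|zB'(z)|\le\sum_i|B_i(z)|\frac{2zz_i}{(z+z_i)^2}\le\sum_i|B_i(z)| .$$
Lemma A.1 i) and iv) and (A.1) then give $|H(s)|+|H'(s)|\lesssim\min\{1,\eta(s)\}$ for $s\ge2$.

Let $\chi$ be a fixed smooth function that increases from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$. Define $h(s)=\lambda\chi(s-s^\circ)H(s)$ for $s>s^\circ$, and $h(s)=0$ otherwise. Take $\lambda=L^{-C}$ with $C$ so large that $\lambda|H'|\le1/2$ on $[2,\infty)$ and
$$|h(s)|+|h'(s)|\le L^{-1}\min\{1,(e^s/n)^{1/2}\},\qquad s>0 . \tag{B.5}$$

Let $T$ be standard exponential, and let $D$ be a fair coin independent of $(X,T)$. Under $P_0$, set $Y(0)=Y(1)=e^T$. Under $P_1$, set $Y(0)=e^T$ and $Y(1)=e^{T+h(T)}$. In both cases $X$ is independent of $T$ and has the same law.

Clearly $P_0\in\mathcal P$. Under $P_1$ we have $\ell_1(s)=s+h(s)$, and we take $f_1(s)=s+\lambda H(s)$. Then $|f_1(s)|\le2|s|$ on the sector, and $f_1'\ge1/2$ on $[2,\infty)$. Moreover, for $s>C_0$,
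$$|\ell_1(s)-f_1(s)|\le\lambda\eta(s)1\{s\le s^\circ+1\}\le C\lambda e^{-\beta s}\le C_0e^{-\beta s}.$$
Hence $P_1\in\mathcal P$.

By a change of variables, the Kullback–Leibler divergence of the law of $T+h(T)$ from that of $T$ is $E[h(T)-\log\{1+h'(T)\}]$. Integration by parts gives $Eh(T)=Eh'(T)$. By (B.5), the divergence is therefore at most
$$Eh'(T)^2\le L^{-2}\int_0^\infty\min\{1,e^s/n\}\,e^{-s}ds=\frac{L+1}{nL^2}.$$
By Pinsker's inequality, the total variation distance between the two laws of the sample tends to zero.

Under $P_0$, the QTE is zero and $\bar q_n=1/p_n$. Under $P_1$, the QTE is at least $\lambda H(s_*)/p_n$ and $\bar q_n\le2/p_n$. For large $n$, we have $\lambda H(s_*)>3n^{-\theta-\varepsilon}$. The two events on which $\tilde\delta$ achieves the stated accuracy are then disjoint. One of them has probability at most $1/2+o(1)$ under its own law. ∎

### B.7 Proof of Theorem 3

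Let $\hat\delta^{(1)},\dots,\hat\delta^{(K)}$ be the block estimates. Lemma 4 applies to each block, so (B.3) holds for $\hat\delta^{(r)}$ with the average taken over block $r$. These averages are independent. By (B.4), the variables
$$Z_r=\frac{\hat\delta^{(r)}-\delta(1-p_n)}{\sqrt K\,\bar q_n\sigma_n},\qquad r=1,\dots,K,$$
converge jointly to independent standard normal variables.

Fewer than $K$ observations lie outside the blocks. Hence (B.3) and (B.4) give
$$\frac{\hat\delta-\delta(1-p_n)}{\sqrt K\,\bar q_n\sigma_n}=\frac1K\sum_{r=1}^KZ_r+o_P(1).$$
The ratio $\hat S^2/(K\bar q_n^2\sigma_n^2)$ is the sample variance of $Z_1,\dots,Z_K$. The continuous mapping theorem gives all the claims. ∎

### B.8 Proof of Lemma 5

After rescaling $Z$, we may assume that $\Lambda(z)/z\to1$. Fix $\alpha<\alpha'<\pi/2$ and a small $\varepsilon>0$. For large $|s|$ with $|\arg s|<\alpha$, the disc $|z-s|\le\varepsilon|s|$ lies in the domain of $\Lambda$. On its boundary, $|\Lambda(z)-z|<|z-s|$.

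By Rouché's theorem, $\Lambda(z)=s$ has exactly one root $\zeta(s)$ in the disc, and this root is simple. It is therefore holomorphic in $s$. For real $s$ it is real, and it equals the $(1-e^{-s})$-quantile of $Z$. Since $\varepsilon$ is arbitrary, $\zeta(s)\sim s$. Cauchy's estimate gives $\zeta'(s)\to1$ along the real axis.

In the two cases of the lemma, $\ell$ coincides for large real $s$ with
$$f=\mu+\sigma\zeta^\nu\qquad\text{or}\qquad f=\log\sigma+\nu\log\zeta+\log(1+\mu\zeta^{-\nu}/\sigma).$$
Each function is holomorphic and $O(|s|)$ on the sector for large $|s|$. For large real $s$, each satisfies $f'(s)\ge s^{-2}$. Definition 2 thus holds for a large $C_0$, with zero remainder. ∎
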